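# Minimum Cuts Give the Optimal Regret of Switching Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unimodal bandits on a graph when the reward distributions change at unknown times. Without changes, the optimal regret is determined by the neighbours of the best arm. We show that with changes it is determined by minimum vertex cuts, which may lie far from that arm. To each configuration $\nu$ we attach an integral $\Gamma(\nu)$ of minimum cut values. On every graph, for configurations $\nu_s$ lasting sufficiently many rounds $T_s$, the optimal regret is $\sum_s\sqrt{\Gamma(\nu_s)T_s}$ up to universal constants. It is attained by CUT-UB, an algorithm that knows nothing about the changes, and whose regret and running time per round are bounded independently of the number of arms. On a line with slopes at least $\varepsilon$, the minimax regret over $S$ segments and $T$ rounds is of order $\varepsilon^{-1/6}\sqrt{ST}$. Watching only the neighbours turns the factor $\varepsilon^{-1/6}$ into $\varepsilon^{-1/2}$.

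## 1 Introduction

In a multi-armed bandit problem, a learner pulls an arm $a_t\in\mathcal A$ at each round $t$ and observes a random reward. The problem is *unimodal* when the arms are the vertices of a known graph and every arm but the best has a better neighbour (Yu and Mannor, 2011). For a fixed configuration $\nu$ of reward distributions, Combes and Proutière (2014) showed that the optimal regret grows as $c(\nu)\log T$, where
$$c(\nu)=\sum_{a\in\mathcal V_{a^\star}}\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)}$$
involves only the neighbourhood $\mathcal V_{a^\star}$ of the best arm. Their algorithm OSUB attains this rate. So do UTS (Paladino et al., 2017; Trinh et al., 2020) and IMED-UB (Saber, Ménard and Maillard, 2021). All three are *local*: they pull only the current best arm and its neighbours.

In applications such as wireless rate selection, the mode moves. Locality seems well suited to this, since a better arm cannot appear far away unless a neighbour also overtakes the former best arm. We show that the neighbourhood is nevertheless the wrong place to watch in general, and we determine the right one.

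**Switching configurations.** Garivier and Moulines (2008) proved that abrupt changes force regret of order $\sqrt T$. With $K$ unstructured arms and an unknown number $S$ of stationary segments, Auer, Gajane and Ortner (2019) obtain $O(\sqrt{KST\log T})$. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) refine the way changes are counted. Detection-based methods explore uniformly over all arms, or over a set on which every change is visible (Besson et al., 2022; Gerogiannis et al., 2026). The reduction of Wei and Luo (2021) transfers a stationary guarantee at the price of logarithmic factors. For unimodal rewards, Combes and Proutière (2014) analyse a sliding-window version of OSUB under slow drift. To our knowledge, the optimal dependence on the graph and on the means under abrupt changes had not been identified, even on a line.

**Unimodal structure.** Let $G=(\mathcal A,E)$ be a connected graph with $K\ge2$ vertices and maximum degree $d$, and let $\mathcal V_a$ be the set of neighbours of $a$. A configuration $\nu$ gives each arm a Gaussian distribution with variance $1$ and mean $\mu_a\in[0,1]$. Thus $\mathrm{KL}(\mu|\mu')=(\mu-\mu')^2/2$, and we identify a configuration with its means. If $\nu$ has a unique best arm $a^\star$, with mean $\mu^\star$, its *margin* is
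$$\varepsilon_\nu=\min\Big\{1-\mu^\star,\ \min_{a\ne a^\star}\max_{b\in\mathcal V_a}(\mu_b-\mu_a)\Big\}.$$
We write $\mathcal D$ for the configurations with positive margin, and $\mathcal D_\varepsilon$ for those with margin at least $\varepsilon\in(0,1/2]$. In these configurations, every arm is joined to $a^\star$ by a path along which the means increase.

**Contributions.** We define a complexity $\Gamma(\nu)$ from minimum vertex cuts and prove three results.

1. Every algorithm suffers regret of order $\sum_s\sqrt{\Gamma(\nu_s)T_s}$ near every environment with long enough segments (Theorem 3).
2. CUT-UB matches this bound up to a universal constant and an additive term of order $S\,\mathrm{poly}(d/\varepsilon)\log T$ (Theorem 5). The leading term has no logarithmic factor, and the graph may be exponentially large.
3. We obtain the minimax rate on a line and compute $\Gamma$ on grids. For a peak of shape $-\|a\|^\xi$ in dimension $D$, the cost of watching the neighbours has the optimal order if and only if $D\ge1+\xi$ (Section 5).

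Several ingredients are borrowed. Hiding a change in a window is the argument of Garivier and Moulines (2008). Comparing information with loss follows Graves and Lai (1997) and Foster et al. (2021). Random checks of discarded arms appear in Auer et al. (2019), and our tests are those of Wald (1945). Thresholding distances is the classical way of rounding a cut program. Our local flow computation follows Orecchia and Zhu (2014) and Veldt et al. (2016), and the nesting of parametric cuts is as in Gallo et al. (1989).

**Notations.** For $\nu\in\mathcal D$, let $\Delta_a=\mu^\star-\mu_a$ and $h=1-\mu^\star$. For $a\ne a^\star$ we have $\Delta_a\ge\varepsilon_\nu$ and $\Delta_a+h\le1$. For $U\subset\mathcal A$, let $\partial U$ be the set of arms outside $U$ that have a neighbour in $U$.

An *environment* $\mathbf e=(\nu_s,T_s)_{s\le S}$ uses configuration $\nu_s$ during its $s$-th *segment*, which lasts $T_s$ rounds. It is fixed in advance and unknown to the learner, who knows $T=\sum_sT_s\ge2$. With $\mu(t)$ the means at round $t$, the regret is
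$$R(\mathbf e)=\mathbb E\sum_{t=1}^T\big(\max_a\mu_a(t)-\mu_{a_t}(t)\big).$$

## 2 Regret lower bound

Suppose the learner wants to check that no arm now has mean above $\mu^\star+x$, while $a^\star$ still has mean $\mu^\star$. Choose any set $U\ni a^\star$. A new peak either lies in $U$, or is reached from $a^\star$ by an increasing path that crosses $\partial U$ above level $\mu^\star$. So it suffices to test $U$ against $\mu^\star+x$ and $\partial U$ against $\mu^\star$.

**Definition 1 (Cut complexity).** For $\nu\in\mathcal D$, $x\ge0$ and $U\ni a^\star$, let
$$f_x(U)=\sum_{b\in U\setminus\{a^\star\}}\frac{\Delta_b}{\mathrm{KL}(\mu_b|\mu^\star+x)}+\sum_{a\in\partial U}\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)}.$$
Define
$$c_x(\nu)=\min_{U\ni a^\star}f_x(U),\qquad\Gamma(\nu)=\int_0^hc_x(\nu)\,dx,\qquad\Phi(\mathbf e)=\sum_{s=1}^S\sqrt{\Gamma(\nu_s)T_s}.$$

The function $x\mapsto c_x(\nu)$ is non-increasing, and $c_0(\nu)$ is the stationary constant $c(\nu)$. Moreover,
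$$2h\le\Gamma(\nu)\le\min\{2(K-1),\,h\,c(\nu)\},\qquad c(\nu)\le2d/\varepsilon_\nu.\tag{1}$$
The upper bounds on $\Gamma$ come from $U=\mathcal A$ and $U=\{a^\star\}$. For the lower bound, any $a\in\mathcal V_{a^\star}$ contributes at least $2\Delta_a/(\Delta_a+x)^2$ to $f_x(U)$, and this integrates to $2h/(\Delta_a+h)\ge2h$.

An algorithm tailored to one environment has no regret on it. We therefore require good performance on nearby environments too.

**Definition 2 (Perturbations).** Let $\mathbf e$ have its configurations in $\mathcal D_\varepsilon$, and set $\varepsilon'=\varepsilon^3/(2d)$. The set $\mathcal N(\mathbf e)$ consists of the environments obtained as follows. In each segment $s$, on at most one window of at most $\sqrt{\Gamma(\nu_s)T_s}/\varepsilon$ consecutive rounds, $\nu_s$ is replaced by a configuration of $\mathcal D_{\varepsilon'}$.

**Theorem 3 (Lower bound).** Let $\mathbf e$ have its configurations in $\mathcal D_\varepsilon$, with $T_s\ge2d/\varepsilon^3$ for all $s$. For every algorithm there is $\mathbf e'\in\mathcal N(\mathbf e)$ such that
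$$R(\mathbf e')\ge\Phi(\mathbf e)/44.$$

Algorithms that confine their exploration to the neighbourhood pay the upper estimate $h\,c(\nu)$ of (1) in place of $\Gamma(\nu)$.

**Proposition 4 (Watching only the neighbours).** Let $\nu\in\mathcal D$, and call an arm *remote* if it lies outside $\{a^\star\}\cup\mathcal V_{a^\star}$. Assume that every neighbour of $a^\star$ is adjacent to a remote arm. Consider algorithms, indexed by $T$, that pull each remote arm $o(\sqrt T)$ times in expectation when $\nu$ never changes. For large $T$, they suffer regret at least $\sqrt{h\,c(\nu)T}/16$ on some environment with configurations in $\mathcal D_{\varepsilon_\nu/4}$ that equals $\nu$ outside one window of length $O(\sqrt T)$.

Both results are proved in Appendix A.

## 3 Optimal algorithm for switching unimodal bandits

The algorithm mostly pulls an estimate of the best arm, called the *leader*. From time to time it draws a uniform height $x$ and tests a minimum cut for that height. If some arm beats the leader by $y$, nearly all heights below $y$ can reveal it. The detection rate is therefore proportional to the loss per round.

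**Notations.** Given $\varepsilon\in(0,1/2]$ and $T$, let
$$\eta=\varepsilon/24,\qquad n=\lceil6\log(T)/\eta^2\rceil,\qquad k=\min\{K,\lfloor6d^2/\varepsilon^2\rfloor\},\qquad B=kn.$$

### 3.1 The CUT-UB algorithm

Time is divided into *blocks*, and each block has an integer *rank* $i\ge1$. An *alarm* ends the current block at once. To *measure* an arm $a$ is to pull it $n$ times and record the average $\hat\mu_a$, clipped to $[0,1]$. Within a block, an arm is measured once, when its estimate is first needed. There are three subroutines.

**Climb.** Start from the previous leader, or from any arm in the first block. While some neighbour has an estimate at least $\varepsilon/2$ above that of the current arm, move to it. The final arm is the leader $\hat a$. Set
$$\hat\mu^\star=\hat\mu_{\hat a},\qquad\hat\Delta_a=\hat\mu^\star-\hat\mu_a,\qquad\hat h=1-\hat\mu^\star.$$
For $a\neq\hat a$, let $p_a(x)=2\hat\Delta_a/(\hat\Delta_a+x)^2$ and $q_a=2/\hat\Delta_a$. For $U\ni\hat a$, let
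$$\hat f_x(U)=\sum_{b\in U\setminus\{\hat a\}}p_b(x)+\sum_{a\in\partial U}q_a.$$

**Flood.** This subroutine finds a small region $Q$ that contains a minimiser for every height. Consider a network with a source $\hat a^+$, a sink, and two nodes $a^-,a^+$ for each $a\ne\hat a$. Its arcs are:

- $a^-\to a^+$, with capacity $q_a$, for $a\neq\hat a$;
- $a^+\to\text{sink}$, with capacity $p_a(\hat h)$, for $a\neq\hat a$;
- $a^+\to b^-$, with infinite capacity, for all $a$ and all $b\in\mathcal V_a\setminus\{\hat a\}$.

Start from $Q=\{\hat a\}$ and the zero flow, and repeat the following.

1. Measure the arms of $\partial Q$. Raise an alarm if one of them has $\hat\Delta_a<\varepsilon/2$.
2. Restrict the network to the arms of $Q\cup\partial Q$, keeping the arcs $a^+\to b^-$ only for $a\in Q$. Augment the current flow, along shortest augmenting paths, to a maximum flow of this subnetwork.
3. Add to $Q$ every arm of $\partial Q$ whose arc to the sink is saturated. Stop if there is none.

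**Test of arm $a$ against level $v$.** Pull $a$ repeatedly. After $j$ pulls with average $\bar X_j$, compute the index
$$I_j=j\big[\mathrm{KL}(\bar X_j|v)-\mathrm{KL}(\bar X_j|\hat\mu_a)\big].$$
The test ends as soon as $I_j\ge2$. It raises an alarm if this has not happened after $n$ pulls.

**Algorithm 1 (CUT-UB).** The first block has rank $1$, and play stops at round $T$. A block of rank $i$ runs Climb and Flood, which together form its *survey*. It then repeats the following *step*.

1. Pull $\hat a$ for a *batch* of $n$ rounds. Raise an alarm if their average is below $\hat\mu^\star-2\eta$.
2. With probability $1/(ik)$, draw $x$ uniformly in $[0,1]$. If $x\le\hat h$, perform an *audit*:
   - choose $U$ minimising $\hat f_x(U)$ subject to $\hat a\in U\subset Q$;
   - test each arm of $U\setminus\{\hat a\}$ against $\hat\mu^\star+x$;
   - test each arm of $\partial U$ against $\hat\mu^\star$.
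3. Each audit pull of an arm $a$ is *charged* $\hat\Delta_a$. End the block if its total charge has reached $B$.

The next block has rank $1$ after an alarm, and rank $i+1$ otherwise.

### 3.2 Optimality of CUT-UB

**Theorem 5 (Upper bound).** On every graph, and for every environment $\mathbf e$ with configurations in $\mathcal D_\varepsilon$, CUT-UB with parameter $\varepsilon$ satisfies
$$R(\mathbf e)\le120\sum_{s=1}^S\sqrt{\Gamma(\nu_s)T_s}+\frac{8SB}{\varepsilon}.$$
The last term is $O\big(S\min\{K,d^2/\varepsilon^2\}\,\varepsilon^{-3}\log T\big)$. Each round takes a number of operations polynomial in $k$.

There is no condition on the lengths of the segments or on the sizes of the changes. By (1), the leading term is always $O(\sqrt{\min\{K,d/\varepsilon\}\,ST})$. The parameter $\varepsilon$ enters the bound only through the remainder, so one may take $\varepsilon=1/\log T$ for large $T$ when the margins are fixed but unknown. The proof applies to all $1$-sub-Gaussian rewards with means in $[0,1]$, including Bernoulli rewards, if the quadratic formula for $\mathrm{KL}$ is kept.

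**Corollary 6 (Instance optimality).** There is a universal polynomial $P$ with the following property. If $\mathbf e$ has its configurations in $\mathcal D_\varepsilon$ and $T_s\ge P(d/\varepsilon)\log^2T$ for all $s$, then
$$\frac{\Phi(\mathbf e)}{44}\le\inf_{\text{algorithms}}\ \sup_{\mathbf e'\in\mathcal N(\mathbf e)}R(\mathbf e')\le250\,\Phi(\mathbf e).$$
CUT-UB with parameter $\varepsilon'$ attains the upper bound for all such $\mathbf e$ simultaneously.

*Proof.* The lower bound is Theorem 3. A perturbation splits each segment into at most two pieces and a window, and $\Gamma\le2d/\varepsilon'$ on the window. Using $\sqrt{ab}\le(a+b)/2$ for the windows,
$$\Phi(\mathbf e')\le(\sqrt2+\tfrac12)\Phi(\mathbf e)+Sd/(\varepsilon\varepsilon').$$
Theorem 5 gives $R(\mathbf e')\le230\,\Phi(\mathbf e)+S\,\mathrm{poly}(d/\varepsilon)\log T$. By (1), $\Phi(\mathbf e)\ge\sum_s\sqrt{2\varepsilon T_s}$, so the last term is at most $20\,\Phi(\mathbf e)$ for a suitable $P$. ∎

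## 4 CUT-UB finite time analysis

The proof reduces the regret to the number of blocks. The survey and audits of a block without a change cost $O(B)$. A wrong leader costs $O(iB)$ per alarm in expectation, and the ranks at the alarms sum to at most the number of blocks. Finally, segment $s$ contains $O(\sqrt{\Gamma(\nu_s)T_s}/B)$ blocks on average.

### 4.1 Notations

Let $Z$ be the total number of blocks. Call a block *internal* if it is completed and contained in one segment, and let $Z_s$ count the internal blocks of segment $s$. Any other block straddles a change or is the last one. Hence
$$Z\le S+\sum_sZ_s.\tag{2}$$
A block is *reliable* as long as no change has occurred since its start and all its measurements are within $\eta$ of the true means.

### 4.2 Algorithm-based bounds

**Lemma 7 (The survey is local).** Whatever the rewards, a survey measures at most $k$ arms. Suppose it ends without alarm, and assign arbitrary positive values $\hat\Delta_a$ to the arms outside $Q\cup\partial Q$. Then, for every $x\in[0,\hat h]$, the minimum of $\hat f_x$ over all $U\ni\hat a$ is attained by a subset of $Q$.

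*Proof.* Augmenting paths never reduce the flow on an arc into the sink. Each $a\in Q\setminus\{\hat a\}$ therefore keeps sending $p_a(\hat h)$ to the sink. Since $\hat\Delta_a+\hat h\le1$, we have $p_a(\hat h)\ge2\hat\Delta_a\ge\varepsilon$. The total flow is at most $\sum_{a\in\mathcal V_{\hat a}}q_a\le4d/\varepsilon$, so $|Q|-1\le4d/\varepsilon^2$ throughout. Climb makes at most $2/\varepsilon$ moves. The number of measured arms is thus at most
$$1+d(1+2/\varepsilon)+4d^2/\varepsilon^2\le6d^2/\varepsilon^2.$$

Now consider the full network. A finite cut with source side $\Sigma$ has capacity at least $\hat f_{\hat h}(U)$, where $U=\{a:a^+\in\Sigma\}$. Conversely, given $U\ni\hat a$, the nodes $a^+$ with $a\in U$ and $a^-$ with $a\in(U\cup\partial U)\setminus\{\hat a\}$ define a cut of capacity exactly $\hat f_{\hat h}(U)$. Minimum cuts therefore yield minimisers of $\hat f_{\hat h}$.

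When Flood stops, let $\Sigma$ be the set of nodes reachable from the source in the residual subnetwork. It contains no $a^+$ with $a\in\partial Q$, because these nodes have unsaturated arcs to the sink. Hence no omitted arc leaves $\Sigma$, and its capacity in the full network equals the value of the flow. So $\Sigma$ is a minimum cut, and it yields a minimiser $U^\circ\subset Q$ of $\hat f_{\hat h}$.

Set $p_{\hat a}=q_{\hat a}=0$. Then $\hat f_x(U)=\sum_{a\in U}(p_a(x)-q_a)+\sum_{a\in U\cup\partial U}q_a$ is a modular function plus a coverage function, hence submodular. Since $p_a(x)\ge p_a(\hat h)$, every $U\ni\hat a$ satisfies
$$\hat f_x(U)-\hat f_x(U\cap U^\circ)\ge\hat f_x(U\cup U^\circ)-\hat f_x(U^\circ)\ge\hat f_{\hat h}(U\cup U^\circ)-\hat f_{\hat h}(U^\circ)\ge0.\qquad∎$$

An audit finds its set $U$ by one minimum cut computation in the subnetwork, with capacities $p_a(x)$ and with the nodes $a^+$, $a\in\partial Q$, merged into the sink. All networks used have $O(k)$ nodes, which proves the claim on running time.

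Every audited arm has $\hat\Delta_a\in[\varepsilon/2,1]$, and an audit tests at most $k-1$ arms. Consequently:

- a survey or a step lasts at most $B$ rounds;
- the charge of a block is at most $2B$;
- a block contains at most $4B/\varepsilon$ audit pulls;
- in every test, $g=v-\hat\mu_a$ lies in $[\varepsilon/2,1]$, so that $3\eta\le g/4$.

**Lemma 8 (Tests).** Suppose the tested arm has constant mean $m$.

(i) If $m\ge v-g/4$, the test raises an alarm with probability at least $1-1/e$.

(ii) If $m\le\hat\mu_a+g/4$, it makes at most $145/g^2$ pulls in expectation, and raises an alarm with probability at most $T^{-3}$.

*Proof.* The index $I_j$ is a sum of $j$ independent terms $g\big((\hat\mu_a+v)/2-X\big)$, each sub-Gaussian with variance proxy $g^2$.

In case (i), their mean is at most $-g^2/4$, so $e^{I_j/2}$ is a supermartingale. By Ville's inequality, $I_j$ ever reaches $2$ with probability at most $1/e$.

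In case (ii), their mean is at least $g^2/4$. For $j\ge16/g^2$ we have $jg^2/4-2\ge jg^2/8$, and thus $\mathbb P(I_j<2)\le e^{-jg^2/128}$. Summing over $j$ bounds the expected number of pulls by $16/g^2+1+128/g^2\le145/g^2$. Taking $j=n$ bounds the alarm probability by $e^{-n\varepsilon^2/512}\le T^{-3}$. ∎

### 4.3 Non-reliable current means

**Lemma 9.** A reliable block has $\hat a=a^\star$ and raises no alarm in its survey. There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le2/T^2$, on which every internal block is reliable throughout and raises no alarm.

*Proof.* With reliable estimates, any sub-optimal arm visited by Climb has a neighbour whose estimate is higher by at least $\varepsilon-2\eta>\varepsilon/2$. So Climb stops at $a^\star$, and every other measured arm has $\hat\Delta_a\ge\varepsilon-2\eta$.

Consider a measurement, batch or test that begins in a reliable block. Say that it *fails* if it ends within the same segment and either errs by more than $\eta$ (for a measurement) or raises an alarm (for a batch or a test). Given the past, it fails with probability at most $2T^{-3}$. This follows from $e^{-n\eta^2/2}\le T^{-3}$ and Lemma 8(ii). At most $T$ such operations begin, and we let $\mathcal G$ be the event that none fails. ∎

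### 4.4 Non-reliable current best arm

The next lemma assumes nothing about the quality of the survey.

**Lemma 10 (Losses trigger alarms).** Consider a step in a block of rank $i$. Suppose the configuration is $\lambda\in\mathcal D_\varepsilon$ during the $B$ rounds from its start, and let $y=\max_a\lambda_a-\lambda_{\hat a}$. Given the past, the step raises an alarm with probability at least $y/(2ik)$.

*Proof.* We may assume $y>0$, and then $y\ge\varepsilon$. If $\lambda_{\hat a}\le\hat\mu^\star-3\eta$, the batch raises an alarm with probability at least $1-T^{-3}\ge1/2$, which suffices.

Otherwise, let $b$ be the best arm of $\lambda$. Suppose that the batch raises no alarm and that a height $x\le y-3\eta$ is drawn. Then $\hat\mu^\star+x\le\lambda_b\le1$, so an audit takes place, with some set $U$.

- If $b\in U$, then $b$ is tested against a level at most $\lambda_b$.
- If $b\notin U$, a $\lambda$-increasing path from $\hat a$ to $b$ meets some $a\in\partial U$. This arm has $\lambda_a\ge\lambda_{\hat a}>\hat\mu^\star-3\eta$, and it is tested against $\hat\mu^\star$.

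In both cases Lemma 8(i) applies to one of the tests, unless an earlier test has already raised an alarm. Since $y-3\eta\ge7y/8$, the alarm probability is at least $\frac1{ik}\cdot\frac{7y}8\cdot(1-\frac1e)\ge\frac y{2ik}$. ∎

### 4.5 Reliable current means and current best arm

**Lemma 11 (Number of blocks).** For each $s$, $\mathbb E[Z_s\mathbf 1_{\mathcal G}]\le20\sqrt{\Gamma(\nu_s)T_s}/B$.

*Proof.* Write $\nu=\nu_s$ and $\Gamma=\Gamma(\nu)$. Consider a reliable block of rank $i$ in segment $s$, after its survey. In Lemma 7, assign $\hat\Delta_a=\Delta_a$ to the arms outside $Q\cup\partial Q$. Then $\hat\Delta_a/\Delta_a\in[\frac{11}{12},\frac{13}{12}]$ for every $a\ne a^\star$, so $\hat f_x\le\frac{156}{121}f_x$. The set $U$ audited at height $x$ therefore satisfies $\hat f_x(U)\le\frac{156}{121}c_x(\nu)$.

By Lemma 8(ii), the expected charge of this audit, counting only pulls within the segment, is at most $\frac{145}2\hat f_x(U)$. Also $\hat h\le\frac{25}{24}h$, and $c_x(\nu)$ is non-increasing in $x$. Hence the expected charge following a batch is at most
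$$\frac1{ik}\cdot\frac{145}2\cdot\frac{156}{121}\cdot\frac{25}{24}\,\Gamma\le\frac{100\,\Gamma}{ik}.$$

Let $j=\lfloor10\sqrt{\Gamma T_s}/B\rfloor$, and let $Y$ be the charge incurred during segment $s$ by reliable blocks of rank greater than $j$. The segment contains at most $T_s/n$ complete batches, so
$$\mathbb E[Y]\le\frac{100\,\Gamma T_s}{(j+1)B}\le10\sqrt{\Gamma T_s}.$$

On $\mathcal G$, the internal blocks of the segment are consecutive, reliable and free of alarms. The $l$-th of them thus has rank at least $l$ and charge at least $B$. This gives $Z_s\le j+Y/B$ on $\mathcal G$, and we take expectations. ∎

### 4.6 Upper bound on the regret

*Proof of Theorem 5.* Write $\Phi=\Phi(\mathbf e)$. We have $Z\le T$ and $T\,\mathbb P(\mathcal G^c)\le1$. By (2) and Lemma 11,
$$B\,\mathbb E[Z]\le20\,\Phi+(S+1)B.\tag{3}$$

*Surveys and audits.* In a reliable block, audited arms satisfy $\Delta_a\le\hat\Delta_a+2\eta\le\frac76\hat\Delta_a$. On $\mathcal G$, the survey and audits of an internal block thus cost at most $B+\frac73B\le4B$. Those of each of the at most $S$ other blocks cost at most $B+4B/\varepsilon$. The event $\mathcal G^c$ contributes at most $1$. By Lemma 11, the expected total is at most
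$$80\,\Phi+SB(1+4/\varepsilon)+1.\tag{4}$$

*Batches.* At most $k$ steps start during the last $B-1$ rounds of a segment. Their batches cost at most $SB$ over all segments.

Every other step satisfies the assumption of Lemma 10. Its batch has regret $ny$, which is at most $2iB$ times its conditional alarm probability. Since the environment is fixed, whether a step is of this kind depends only on its starting time. Summing over these steps, their expected batch regret is at most
$$2B\;\mathbb E\Big[\sum_{\text{blocks ending in an alarm}}\text{rank}\Big].$$
A block of rank $i$ directly follows $i-1$ blocks without alarm, so this sum of ranks is at most $Z$. By (3), the batches cost at most
$$40\,\Phi+2(S+1)B+SB.\tag{5}$$

Adding (4) and (5) gives $R(\mathbf e)\le120\,\Phi+SB(7+4/\varepsilon)\le120\,\Phi+8SB/\varepsilon$. ∎

## 5 Explicit rates

The two results of this section are proved in Appendix B. The first concerns the classical model of arms on a line.

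**Theorem 12 (Minimax regret on a line).** Let $\varepsilon\le1/64$, and let $G$ be a path with $\varepsilon^{-2/3}<K\le1/(2\varepsilon)$. Let $S\ge3$ and $T\ge S\,P'(1/\varepsilon)\log^2T$, where $P'$ is a suitable universal polynomial. Up to universal constants, the minimax regret over environments with at most $S$ segments and configurations in $\mathcal D_\varepsilon$ is
$$\varepsilon^{-1/6}\sqrt{ST}.$$

Next let $\mathcal A=\{-L,\dots,L\}^D$ with $L\ge2$, where two arms are adjacent when their distance in the sup-norm $\|\cdot\|$ is $1$. For $\xi>0$, let $\mu_a=\frac12-\frac12(\|a\|/L)^\xi$.

**Proposition 13 (Critical dimension).** With constants depending only on $D$ and $\xi$,
$$c(\nu)\asymp L^\xi,\qquad\Gamma(\nu)\asymp L^{\xi\min\{1,\theta\}},\qquad\text{where }\theta=\frac{2D-1}{2\xi+1}.$$

Thus $\Gamma(\nu)\asymp c(\nu)$ exactly when $D\ge1+\xi$. Below this dimension, Proposition 4 shows that watching only the neighbours loses a power of $K$. The table gives the order of the coefficient of $\sqrt T$ for one perturbed segment.

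| Peak | Structure-free upper bounds (up to logarithms) | Neighbours only (lower bound) | Optimal, attained by CUT-UB |
|---|---|---|---|
| Line, $\xi=1$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/6}$ |
| Line, $\xi=2$ | $K^{1/2}$ | $K$ | $K^{1/5}$ |
| Plane, $\xi=1$ | $K^{1/2}$ | $K^{1/4}$ | $K^{1/4}$ |
| Plane, $\xi=2$ | $K^{1/2}$ | $K^{1/2}$ | $K^{3/10}$ |

## Conclusion

The constant attained by IMED-UB is the value at height zero of a family of minimum vertex cuts. When the mode can move, the integral of this family over all heights determines the regret, on every graph and up to universal constants. The relevant cuts can be found by measuring a number of arms that does not depend on the size of the graph.

The guarantees require a positive margin and changes that are fixed in advance. We have not optimised the numerical constants or the polynomial remainder, and the optimal regret for segments shorter than those of Corollary 6 remains open.

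## A Proofs of the lower bounds

### A.1 From allocations to cuts

Any allocation of pulls that is cheap compared with $\Gamma$ gathers little information about some new peak.

**Lemma 14.** Let $\nu\in\mathcal D_\varepsilon$, and let $\rho\in\mathbb R_+^{\mathcal A}$ satisfy $\sum_a\rho_a\Delta_a<\Gamma(\nu)/4$. There is $\lambda\in\mathcal D_{\varepsilon'}$ such that
$$\lambda_{a^\star}=\mu^\star,\qquad y:=\max_a\lambda_a-\mu^\star\in[\varepsilon/2,h/2],\qquad\sum_a\rho_a\mathrm{KL}(\mu_a|\lambda_a)\le7y.$$

*Proof.* Give arm $a$ the weight $w_a=\rho_a\Delta_a^2$. Let $u_b$ be the least total weight of a path from $a^\star$ to $b$, both ends included, and let $U_x=\{b:u_b\le x\}$. For $b\in U_h\setminus\{a^\star\}$, set $x_b=\min\{h,\Delta_b+u_b\}$, and note that $x_b\ge\max\{\varepsilon,u_b\}$. Call $b$ *watched* if
$$\rho_b\ge\frac{4x_b}{(\Delta_b+x_b)^2},$$
and *unwatched* otherwise. We claim that a watched arm satisfies
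$$\rho_b\ge h\qquad\text{and}\qquad\rho_b\ge\frac h{(\Delta_b+u_b)(\Delta_b+h)}\ge\int_{u_b}^h\frac{dx}{(\Delta_b+x)^2}.\tag{6}$$
If $x_b=\Delta_b+u_b$, then $\Delta_b+x_b\le2x_b$, so $\rho_b\ge1/x_b$, which gives both bounds. If $x_b=h$, they follow from $\Delta_b+h\le1$ and $\Delta_b+h\le2(\Delta_b+u_b)$.

*Some arm is unwatched.* Suppose not, and use $\Gamma(\nu)\le\int_0^hf_x(U_x)\,dx$. By (6), the first sum in $f_x$ contributes at most $2\sum_b\rho_b\Delta_b$. If $a\in\partial U_x$, then $u_a-w_a\le x<u_a$. So the second sum contributes at most $\sum_{a\neq a^\star}2w_a/\Delta_a=2\sum_a\rho_a\Delta_a$. This gives $\Gamma(\nu)\le4\sum_a\rho_a\Delta_a$, a contradiction.

*Some unwatched arm is reached by a short path.* Take a simple path of least weight from $a^\star$ to an unwatched arm. All its prefixes have least weight, so it stays in $U_h$. Stop it at its first unwatched arm $b$, and write it $a^\star=b_0,b_1,\dots,b_r=b$. Its $r-1$ intermediate arms are watched. By (6) and (1),
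$$(r-1)h\varepsilon<\Gamma(\nu)/4\le hd/(2\varepsilon).$$
Hence $r\le d/\varepsilon^2$, that is, $r\varepsilon'\le\varepsilon/2$.

*The alternative.* Let $y=x_b/2$. Set $\lambda_{b_j}=\mu^\star+j\varepsilon'$ for $j<r$ and $\lambda_b=\mu^\star+y$, and leave the other means unchanged. The means increase by at least $\varepsilon'$ at each edge of the path. Arms off the path keep their better neighbour, since no mean has decreased. Finally $1-\lambda_b\ge h/2\geq\varepsilon'$. Thus $\lambda\in\mathcal D_{\varepsilon'}$.

Each intermediate arm has moved by at most $\frac32$ times its gap, and $b$ is unwatched. Therefore
$$\sum_a\rho_a\mathrm{KL}(\mu_a|\lambda_a)\le\tfrac98u_b+\tfrac12\rho_b(\Delta_b+x_b)^2\le\tfrac98x_b+2x_b\le7y.\qquad∎$$

### A.2 Hiding a change

**Lemma 15.** Run an algorithm for $m$ rounds on $\nu\in\mathcal D$, and let $N_a$ be the expected number of pulls of arm $a$. Let $\lambda$ satisfy $\lambda_{a^\star}=\mu^\star$ and $y=\max_a\lambda_a-\mu^\star>0$. Suppose that $y\le W\le ym$ and
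$$\sum_{a\ne a^\star}N_a\le\frac m8,\qquad\sum_aN_a\mathrm{KL}(\mu_a|\lambda_a)\le\frac{ym}{16W}.$$
Then replacing $\nu$ by $\lambda$ on some window of length at most $W/y$ yields regret at least $W/4$.

*Proof.* Let $\ell=\lfloor W/y\rfloor\ge W/(2y)$, and take $\lfloor m/\ell\rfloor\ge m/(2\ell)$ disjoint windows of length $\ell$. Under $\nu$, let $\alpha_j$ be the expected fraction of window $j$ spent away from $a^\star$. Let $\kappa_j$ be the expected sum of $\mathrm{KL}(\mu_{a_t}|\lambda_{a_t})$ over that window.

The averages over $j$ of $\alpha_j$ and $\kappa_j$ are at most $1/4$ and $1/8$. By Jensen's inequality, some $j$ has $\alpha_j+\sqrt{\kappa_j/2}\le1/2$. Put $\lambda$ on this window. The divergence between the two laws of the history up to its end is $\kappa_j$. By Pinsker's inequality, $a^\star$ is still pulled at least $\ell/2$ times there in expectation. The regret is at least $y\ell/2\ge W/4$. ∎

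### A.3 Proof of Theorem 3

Consider first one segment, with configuration $\nu$ and length $m\ge2d/\varepsilon^3\ge16$. Let $W=\sqrt{\Gamma(\nu)m}/11$. By (1), $h/2\le W\le\varepsilon m/2$.

If $\sum_aN_a\Delta_a\ge W/4$, leave the segment unchanged. Otherwise $\sum_{a\ne a^\star}N_a\le W/(4\varepsilon)\le m/8$. The vector $\rho=112\,WN/m$ then satisfies
$$\sum_a\rho_a\Delta_a<28\,W^2/m<\Gamma(\nu)/4.$$
Lemma 14 gives $\lambda$ with $y\le W\le ym$ and $\sum_aN_a\mathrm{KL}(\mu_a|\lambda_a)\le ym/(16W)$. Lemma 15 applies, with a window of length at most $2W/\varepsilon\le\sqrt{\Gamma(\nu)m}/\varepsilon$. In both cases the segment has regret at least $W/4=\sqrt{\Gamma(\nu)m}/44$.

For several segments, proceed in chronological order. Once the earlier segments are fixed, their history is internal randomness of the algorithm on the current segment, so the argument above applies. Modifying the current segment does not alter the earlier regret. Summing over the segments gives the result. ∎

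### A.4 Proof of Proposition 4

Let $W=\sqrt{h\,c(\nu)T}/4$. If the regret under $\nu$ is at least $W/4$, we are done. Otherwise, by the definition of $c(\nu)$, some $a\in\mathcal V_{a^\star}$ has $N_a\mathrm{KL}(\mu_a|\mu^\star)<W/(4c(\nu))$.

Let $b$ be a remote neighbour of $a$. Define $\lambda$ by raising $a$ to $\mu^\star+\varepsilon_\nu/4$ and $b$ to $\mu^\star+h/2$. Then $\lambda\in\mathcal D_{\varepsilon_\nu/4}$ and $y=h/2$. For large $T$,
$$\sum_{a'}N_{a'}\mathrm{KL}(\mu_{a'}|\lambda_{a'})\le\frac{25}{16}\cdot\frac W{4c(\nu)}+o(\sqrt T)\le\frac W{2c(\nu)}=\frac{yT}{16W}.$$
The other conditions of Lemma 15 hold for large $T$ because $W\asymp\sqrt T$. That lemma concludes the proof. ∎

## B Proofs of the explicit rates

### B.1 Proof of Theorem 12

*Upper bound.* For $\nu\in\mathcal D_\varepsilon$, the gaps grow by at least $\varepsilon$ at each edge away from $a^\star$. Given $x>0$, let $\gamma=(\varepsilon x^2)^{1/3}$ and $U=\{a:\Delta_a\le\gamma\}$. This set has at most $2\gamma/\varepsilon$ sub-optimal arms and at most two boundary arms. Hence
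$$c_x(\nu)\le\frac{2\gamma}\varepsilon\cdot\frac{2\gamma}{x^2}+\frac4\gamma=\frac8\gamma,\qquad\text{and so}\qquad\Gamma(\nu)\le24\,\varepsilon^{-1/3}.$$
Apply Theorem 5 and the Cauchy–Schwarz inequality. The remainder is at most $\sqrt{ST}$ for a suitable $P'$.

*Lower bound.* Number the arms $0,\dots,K-1$ and let $\mu_j=\frac12-j\varepsilon$. Let $r=\lfloor\varepsilon^{-2/3}\rfloor$, so that $r\le K-1$, $r\varepsilon\le\frac14$ and $r\ge\frac{15}{16}\varepsilon^{-2/3}$. Consider a segment of length $m\ge\varepsilon^{-3}$. Let $W=\varepsilon^{-1/6}\sqrt m/7$, which lies in $[\frac14,\frac{\varepsilon m}2]$.

Suppose the regret $R_0=\sum_jN_j\,j\varepsilon$ is below $W/4$. Then $\sum_{j\geq1}N_j\le m/8$, and some $b\in(r/2,r]$ has $N_b\le4R_0/(r^2\varepsilon)$. Set $\lambda_j=\frac12+j\varepsilon$ for $j<b$, $\lambda_b=\frac34$, and $\lambda_j=\mu_j$ for $j>b$. Then $\lambda\in\mathcal D_\varepsilon$, $y=\frac14$, and
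$$\sum_jN_j\mathrm{KL}(\mu_j|\lambda_j)\le2r\varepsilon R_0+\frac{N_b}8\le3\varepsilon^{1/3}R_0\le\frac m{64W}.$$
By Lemma 15, a perturbation has regret at least $W/4$. So in all cases regret $W/4$ can be forced on these $m$ rounds using at most three segments.

Split the horizon into $\lfloor S/3\rfloor$ pieces, each of length at least $T/S$, and treat them chronologically as in Section A.3. The total regret is at least $\lfloor S/3\rfloor\,\varepsilon^{-1/6}\sqrt{T/S}/28$. ∎

### B.2 Proof of Proposition 13

Here $h=1/2$ and $c(\nu)=4(3^D-1)L^\xi$.

*Upper bound.* By (1), $\Gamma(\nu)\lesssim L^\xi$. Heights $x\le L^{-\xi}$ contribute $O(1)$ to $\Gamma(\nu)$. For $L^{-\xi}<x\le h$, take for $U$ the ball of radius $r=\lfloor(xL^\xi)^{2/(2\xi+1)}\rfloor\in[1,L]$. Then
$$f_x(U)\lesssim r^{D+\xi}L^{-\xi}x^{-2}+r^{D-1-\xi}L^\xi\lesssim(xL^\xi)^\theta/x.$$
Integrating gives $\Gamma(\nu)\lesssim L^{\xi\theta}$.

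*Lower bound.* We have $\Gamma(\nu)\ge c_{1/2}(\nu)/2$. Let $r=\lceil L^{2\xi/(2\xi+1)}\rceil\leq L$, and draw $b$ uniformly from the shell $\{r/2<\|b\|\le r\}$. Join $0$ to $b$ by the path whose $j$-th vertex has coordinates $\lfloor jb_l/\|b\|+\frac12\rfloor$. This vertex has norm $j$.

Fix $a\ne0$ and condition on $\|b\|=m\ge\|a\|$. The path visits $a$ only if $b$ lies within distance $m/(2\|a\|)$ of $ma/\|a\|$. This leaves $O((m/\|a\|)^{D-1})$ choices on a sphere of size $\asymp m^{D-1}$. So $a$ is visited with probability $O(\|a\|^{1-D})$.

For any $U\ni0$, either $b\in U$ or the path meets $\partial U$. One of these two events has probability at least $1/2$.

- In the first case, $U$ contains half of the shell. Hence $f_{1/2}(U)\gtrsim r^D(r/L)^\xi\asymp L^{\xi\theta}$.
- In the second case, $\sum_{a\in\partial U,\,\|a\|\le r}\|a\|^{1-D}\gtrsim1$. Each such arm costs $4(L/\|a\|)^\xi$. Hence $f_{1/2}(U)\gtrsim L^\xi\min\{1,r^{D-1-\xi}\}\asymp L^{\xi\min\{1,\theta\}}$. ∎

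## C Generic tools

The first three facts can be found in Lattimore and Szepesvári (2020).

**Concentration.** A sum of $j$ independent sub-Gaussian variables with variance proxy $\sigma^2$ exceeds its mean by $z\geq 0$ with probability at most $e^{-z^2/(2j\sigma^2)}$. The same bound holds for the lower tail.

**Ville's inequality.** A non-negative supermartingale started at $1$ ever reaches $z>0$ with probability at most $1/z$.

**Change of measure.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $m$ rounds of one algorithm under the means $\mu(t)$ and $\mu'(t)$. By the chain rule, their divergence is $\kappa=\mathbb E\sum_{t\le m}\mathrm{KL}(\mu_{a_t}(t)|\mu'_{a_t}(t))$. By Pinsker's inequality, the expectations of a $[0,1]$-valued function of these rounds under $\mathbb P$ and $\mathbb P'$ differ by at most $\sqrt{\kappa/2}$.

**Flows.** From any feasible flow, augmenting along shortest paths reaches a maximum flow after polynomially many augmentations (Edmonds and Karp, 1972). The nodes then reachable from the source in the residual network define a cut whose capacity equals the value of the flow.
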